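# Averaged Stochastic Gradient Descent Across Step Sizes: A Fractional Brownian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run on a fixed data stream, averaged stochastic gradient descent (ASGD) is a random function of its constant step size. This paper determines the exact regularity of its fluctuations, in any dimension and without convexity. Let $\kappa$ be the supremum of the orders at which the recursion is geometric-moment contracting. For smooth losses with bounded iterates and non-degenerate noise, we prove that if $0<\kappa<\infty$, then after $n$ steps the centered ASGD curve behaves, on all scales $n^{-1/\kappa}\ll h\ll1$, like a fractional Brownian motion with Hurst index $\kappa/2$. When $\kappa\ge2$, this is understood through higher-order increments. The derivative process with respect to the step size has an exact power-law tail of index $\kappa$, although the data are bounded. By contrast, contraction of any order greater than one makes each stationary iterate infinitely differentiable in the step size. Every Hurst index occurs already for a quadratic objective. If the iterates visit a saddle point of index one, the Hurst index is at most $1/2+o(1)$ as the step size tends to zero.

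***Keywords:*** stochastic gradient descent, geometric moment contraction, derivative process, fractional Brownian motion, moment Lyapunov exponent, quenched limit theorem

## 1 Introduction

Consider minimizing $G(\theta)=\mathbb E[g(\theta,X)]$ over $\theta\in\mathbb R^d$ from i.i.d. observations $X_1,X_2,\dots$. Stochastic gradient descent (SGD) with constant step size $\gamma$, and its average, are given by
$$\theta_k(\gamma)=\theta_{k-1}(\gamma)-\gamma\nabla g(\theta_{k-1}(\gamma),X_k),\qquad \bar\theta_n(\gamma)=\frac1n\sum_{k=1}^n\theta_k(\gamma).\tag{1}$$
When all runs share the data and the initial point, $\gamma\mapsto\bar\theta_n(\gamma)$ is a random curve. A learning-rate sweep samples this curve, and a hypergradient differentiates it. We ask how smooth it is.

Constant step-size SGD is a Markov chain (Dieuleveut et al., 2020). Li, Lou, Richter and Wu (2026), henceforth LLRW, analyze it through the geometric moment contraction (GMC) of Wu and Shao (2004). For strongly convex $G$, they prove GMC of order $p>1$ when $\gamma$ is below an explicit $\gamma(p)$, and a joint central limit theorem (CLT) at finitely many step sizes. They construct first and second derivative processes in $\gamma$, with $p$ and $p/2$ moments, and propose to recover all step sizes by interpolation. They point out that differentiability of the stationary solution itself is not immediate. Keslin and Wu (2026) and Lee et al. (2026) develop strong approximations and a theory for momentum, and Iutzeler et al. (2024) study parametric derivatives of SGD under strong convexity. To our knowledge, no exact regularity in the step size has been established.

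For a smooth loss the curve is smooth for every $n$, so one might expect its Gaussian limit to be smooth. We show that it need not be. Let $Z_n(\gamma)$ be a coordinate of $\bar\theta_n(\gamma)$, centered at its stationary mean and multiplied by $\sqrt n$. Let $\kappa$ be the critical order of GMC at $\gamma$. If $0<\kappa<2$ and $n^{-1/\kappa}\ll h\ll1$, we prove that
$$h^{-\kappa/2}\big\{Z_n(\gamma+jh)-Z_n(\gamma)\big\}_{j=0,1,2,\dots}\Rightarrow\big\{c\,\mathbb B_{\kappa/2}(j)\big\}_{j=0,1,2,\dots},\qquad c>0,\tag{2}$$
where $\mathbb B_H$ is fractional Brownian motion with Hurst index $H$. The analogue for higher-order increments holds for every finite $\kappa$. The roughness comes from rare stretches of data that drive two nearby runs far apart. Such stretches occur with frequency about $h^\kappa$, so a single iterate misses them, while a long average collects many.

Irregular dependence on hyperparameters has been observed by Maclaurin et al. (2015), Metz et al. (2021) and Sohl-Dickstein (2024). In physics, Kuramoto and Nakao (1996) and Nakao (1998) derived heuristically a power law with this exponent for differences between systems under common forcing. Baxendale and Stroock (1988) related moment Lyapunov exponents to the separation of two points under a stochastic flow. Power laws for linear recursions go back to Kesten (1973) and Goldie (1991), and were applied to the SGD iterates themselves by Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021). Our analysis of the linearized recursion adapts Goldie's identity and the analytic continuation used by Buraczewski et al. (2009). The new steps are an exact reduction of the nonlinear covariance to the derivative process, and proofs that the resulting limit is translation invariant and nonzero.

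*Contributions.* (i) We prove a quenched CLT uniformly in the step size, and identify its local limit as fractional Brownian motion (Section 3). (ii) We show that the stationary solution is infinitely differentiable in $\gamma$, and find the exact tail of its derivative (Section 4). (iii) We show that $\kappa$ can be finite within the step-size range of LLRW, and that saddle points force $\kappa\le1+o(1)$ (Section 5). Proofs are in the supplement.

*Notation.* We write $|\cdot|$ for the Euclidean or operator norm, and $c,C$ for positive constants that may change from line to line. For non-integer $s$, $C^s$ is the Hölder space. Put
$$F_X^\gamma(x)=x-\gamma\nabla g(x,X),\qquad \Phi_n^\gamma=F_{X_n}^\gamma\circ\cdots\circ F_{X_1}^\gamma,$$
with Jacobians $A(x,X)=I_d-\gamma\nabla^2g(x,X)$ and $J_n(x)=D\Phi_n^\gamma(x)$. Weights $b=(b_0,\dots,b_\ell)$ have *order* $r$ if $\sum_jb_jj^k=0$ for $0\le k<r$.

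## 2 The Critical Order of Contraction

Let $\Gamma\subset(0,\infty)$ be a compact interval and $K\subset\mathbb R^d$ a compact convex set.

**Assumption 1 (Smoothness and confinement).** The loss is $C^\infty$ in $\theta$, and each derivative is bounded on bounded sets, uniformly in $X$. The maps $F_X^\gamma$, $\gamma\in\Gamma$, send $K$ into a fixed compact subset of its interior.

**Assumption 2 (GMC of some order).** For some $p>0$ and $\rho<1$,
$$\mathbb E|\Phi_n^\gamma(x)-\Phi_n^\gamma(y)|^p\le C\rho^n|x-y|^p,\qquad x,y\in K,\ \gamma\in\Gamma,\ n\ge0.\tag{3}$$

Theorem 1 of LLRW gives (3) for strongly convex $G$ and $\gamma<\gamma(p)$. Here $p$ may be arbitrarily small and $G$ need not be convex. By Wu and Shao (2004), recursion (1) has a unique causal stationary solution $\theta_k^\circ(\gamma)$, $k\in\mathbb Z$. Let $\pi_\gamma$ be its law and $S_\gamma$ the support of $\pi_\gamma$.

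**Definition 1 (Critical order).** Set
$$\Lambda(p)=\lim_{n\to\infty}\frac1n\log\sup_{x\in S_\gamma}\mathbb E|J_n(x)|^p,\qquad \kappa=\kappa(\gamma)=\sup\{p>0:\Lambda(p)<0\}.$$

The limit exists by submultiplicativity, and $\Lambda$ is convex. Inequality (3) implies $\kappa\ge p$. Conversely, for every $p<\kappa$, inequality (3) holds at this $\gamma$ for $x\in S_\gamma$ and $y\in K$; see (A.5).

The exact results need the noise to act on both gradients and curvature.

**Assumption 3 (Non-degenerate noise).** At the step size considered:

(i) For $x\in K$ and $|v|=1$, the pair $(F_X^\gamma(x),A(x,X)v)$ has a density on $\mathbb R^{2d}$. Its law is Hölder continuous in $(x,v)$ in total variation.

(ii) For some $t_0>0$, the pair $(F_X^\gamma(x),F_X^\gamma(y))$ has a density whenever $x,y\in K$ and $0<|x-y|\le t_0$.

**Remark 1 (A rank criterion).** Suppose that $X\in\mathbb R^q$ has a compactly supported $C^1$ density and that $g$ is real-analytic on $\mathbb R^d\times\mathbb R^q$. Then Assumption 3 holds if, for each $x\in K$ and $|v|=1$, the map $X\mapsto(\nabla g(x,X),\nabla^2g(x,X)v)$ has rank $2d$ at one point. The variable $X$ may be a mini-batch.

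## 3 Asymptotic Theory

Fix a smooth function $\varphi:\mathbb R^d\to\mathbb R$ and any initial point $\theta_0\in K$. Define
$$\varphi_\infty(\gamma)=\int\varphi\,d\pi_\gamma,\qquad Z_n(\gamma)=n^{-1/2}\sum_{k=1}^n\{\varphi(\theta_k(\gamma))-\varphi_\infty(\gamma)\}.$$
A linear $\varphi$ gives ASGD, and $\varphi=G$ gives the average risk along the run.

### 3.1 Quenched Central Limit Theorem over Step Sizes

**Theorem 1 (Uniform quenched CLT).** *Under Assumptions 1 and 2, the finite-dimensional distributions of $Z_n$ converge to those of a centered Gaussian process $Z$ whose law does not depend on $\theta_0$. If (3) holds with order $p$, then:*

*(i) $\varphi_\infty\in C^s(\Gamma)$ for all $s<p$;*

*(ii) $Z$ has a version in $C^s(\Gamma)$ for all $s<p/2$;*

*(iii) if $p>1$, then $Z_n\Rightarrow Z$ in $C(\Gamma)$.*

### 3.2 The Fractional Brownian Limit

The following is the main result.

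**Theorem 2 (Fractional Brownian limit).** *Let Assumptions 1–3 hold at an interior point $\gamma$ of $\Gamma$, with $\kappa=\kappa(\gamma)<\infty$. Suppose that the level sets of $\varphi$ have Lebesgue measure zero. Then there are $\sigma^2>0$ and $\delta>0$ with the following property. For nonzero weights $b$ of order $r=\lfloor\kappa/2\rfloor+1$, put*
$$Q(b)=\sigma^2\int_{\mathbb R}\Big|\sum_jb_je^{ij\xi}\Big|^2\frac{d\xi}{|\xi|^{1+\kappa}}.\tag{4}$$
*Then, as $h\downarrow0$,*
$$\operatorname{Var}\Big\{\sum_jb_jZ(\gamma+jh)\Big\}=Q(b)h^\kappa+O(h^{\kappa+\delta}).\tag{5}$$
*Moreover, if $h=h_n\to0$ and $nh^\kappa\to\infty$, then for every $\theta_0\in K$,*
$$h^{-\kappa/2}\sum_jb_jZ_n(\gamma+jh)\Rightarrow N(0,Q(b)),\tag{6}$$
*with convergence of second moments.*

Every nonconstant real-analytic $\varphi$ is allowed. Formula (4) is the spectral representation of fractional Brownian motion of index $\kappa/2$, defined up to polynomials of degree below $r$. For $\kappa<2$, the Cramér–Wold device gives (2). Applying (5) to differences of high order shows that, almost surely, $Z$ is not $C^s$ near $\gamma$ for any $s>\kappa/2$.

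**Remark 2 (Interpolation and tuning).** Interpolate ASGD at a midpoint from a fixed number of neighboring step sizes with spacing $2h$, using a polynomial of degree at least $\lfloor\kappa/2\rfloor$. By (6), the random part of the error has exact order $h^{\kappa/2}n^{-1/2}$. Raising the degree does not improve this order, even for analytic losses. If $\kappa<2$, the difference quotient in $\gamma$ has variance of order $h^{\kappa-2}/n$. For Gaussian-process models of a learning-rate sweep, (4) identifies the Matérn smoothness of the noise as $\kappa/2$.

**Remark 3 (Scope).** Confinement cannot simply be dropped. In least squares, differences between runs never saturate, and the limiting covariance of ASGD is rational in the step sizes. We do not treat unbounded data, or the chaotic regime in which Assumption 2 fails. For logistic regression, Assumption 3 needs mini-batches of size at least two.

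## 4 Derivative SGD Processes

Write $A_k=A(\theta_{k-1}^\circ(\gamma),X_k)$. The derivative process of LLRW is the stationary solution of $\dot\theta_k=A_k\dot\theta_{k-1}-\nabla g(\theta^\circ_{k-1},X_k)$, namely
$$\dot\theta_k(\gamma)=-\sum_{j\ge0}A_k\cdots A_{k-j+1}\nabla g(\theta^\circ_{k-j-1},X_{k-j}).\tag{7}$$
The series converges in $\mathcal L^p$ for $p<\kappa$.

**Theorem 3 (Smooth paths with heavy-tailed derivatives).** *Let Assumptions 1 and 2 hold.*

*(i) For each $\gamma$, $\dot\theta_k(\gamma)$ is the derivative in probability of $\theta_k^\circ(\gamma)$. If (3) holds with some $p>1$, then $\theta_k^\circ(\cdot)$ has a version in $C^\infty(\Gamma)$, with derivative (7).*

*(ii) If Assumption 3 holds and $\kappa<\infty$, then $t^\kappa\,\mathbb P(|\dot\theta_k(\gamma)|>t)$ has a finite positive limit as $t\to\infty$.*

Thus one number gives the critical order of contraction, the tail index of the hypergradient, and twice the Hurst index of ASGD.

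## 5 Examples

### 5.1 A quadratic objective

Let $d=1$, let $X=(U,U')$ be uniform on the centered disc of radius 4, and take
$$g(\theta,X)=\theta^2/2+U\cos\theta+U'\sin\theta.$$
Each run is, in law, a linear autoregression. Assumptions 1–3 hold for $0<\gamma<\gamma_c\approx0.82$, and $\kappa$ is the positive root of
$$\mathbb E|1-\gamma+\gamma U|^\kappa=1.$$
This root takes every value in $(0,\infty)$. It equals 2 at $\gamma=2/5$, which is exactly the threshold $\gamma(2)=2\mu/L_2^2$ of LLRW, with $\mu=1$ and $L_2^2=5$. The limit $Z$ of ASGD is continuously differentiable on $(0,2/5)$, and is not mean-square differentiable at any point of $[2/5,\gamma_c)$.

### 5.2 Logistic regression

Let the label-signed covariates $z_1,z_2$ be i.i.d. with a $C^1$ density that is positive exactly on $\{|z|<R\}$. Take
$$g(\theta,X)=\tfrac12\sum_{i=1}^2\log(1+e^{-z_i^\top\theta})+\tfrac\mu2|\theta|^2,\qquad0<\gamma\mu<1.$$
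Assumptions 1 and 3 hold. By LLRW, Assumption 2 holds for $\gamma<2\mu/(\mu+\frac14(\mathbb E|z_1|^4)^{1/2})^2$. In this range,
$$\kappa(\gamma)<\infty\iff\gamma(\mu+R^2/4)>2.\tag{8}$$
The two conditions on $\gamma$ are compatible when large covariates are rare.

### 5.3 Non-convex objectives

**Theorem 4 (Saddle points).** *Let Assumptions 1 and 2 hold on compact subintervals of $(0,\gamma_0)$. Suppose that $G$ has a non-degenerate critical point with exactly one negative Hessian eigenvalue, and that a fixed neighborhood of it lies in $S_\gamma$ for all small $\gamma$. Then $\limsup_{\gamma\to0}\kappa(\gamma)\le1$.*

For instance, take $g=\theta^4/4-\theta^2/2+U\cos\theta+U'\sin\theta$, with $(U,U')$ uniform on the unit disc. All assumptions hold for small $\gamma$, and $\kappa(\gamma)\to1$. The Hurst index therefore tends to the Brownian value $1/2$, so reducing the step size does not make the limit differentiable. Theorem 2 is applied here at each fixed $\gamma$, and its constants are not uniform as $\gamma\to0$.

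---

# Supplemental Material

## A Postponed Proofs

### A.1 Proof of Theorem 1

By Jensen's inequality, (3) holds with some order $p_0\le1$. Changing the step size one iteration at a time gives
$$\mathbb E|\Phi_n^\gamma(x)-\Phi_n^{\gamma'}(y)|^{p_0}\le C(\rho^n|x-y|^{p_0}+|\gamma-\gamma'|^{p_0}).\tag{A.1}$$
Hence the terms of
$$H_\gamma(x)=\sum_{n\ge0}\{\mathbb E\varphi(\Phi_n^\gamma(x))-\varphi_\infty(\gamma)\}$$
decay geometrically and are uniformly Hölder in $(\gamma,x)$. A series with these two properties has a bounded Hölder sum. Put $\Psi(\gamma,x,X)=H_\gamma(F_X^\gamma(x))-\mathbb EH_\gamma(F_X^\gamma(x))$. Telescoping gives, uniformly in $\gamma$,
$$Z_n(\gamma)=n^{-1/2}\sum_{k=1}^n\Psi(\gamma,\theta_{k-1}(\gamma),X_k)+O(n^{-1/2}).\tag{A.2}$$

Fix $\ell$, a small $h\ge0$ and $\gamma_j=\gamma+jh\in\Gamma$. A configuration $\mathbf x=(x^0,\dots,x^\ell)\in K^{\ell+1}$ evolves as $\mathbf x_n=(\Phi_n^{\gamma_j}(x^j))_j$. Let $\Delta^i\mathbf x$ be its $i$-th forward difference at index 0, and define
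$$w=h+\max_j|x^j-x^0|,\qquad N_j=h+\max_{1\le i\le j}|\Delta^i\mathbf x|^{1/i},\qquad N_0=h,\qquad N=N_\ell.$$
These quantities are bounded, and $w\le CN$. For a smooth map $\Xi(\gamma,x)$ and $1\le j\le\ell$,
$$\big|\Delta^j(\Xi(\gamma_i,x^i))_i-D_x\Xi(\gamma,x^0)\Delta^j\mathbf x\big|\le C\big(N_{j-1}^j+w|\Delta^j\mathbf x|\big).\tag{A.3}$$
To see this, let $P(t)=\sum_{i<j}\binom ti\Delta^i\mathbf x$. Then $P(i)=x^i$ for $i<j$, and $P(j)=x^j-\Delta^j\mathbf x$. Since $|P^{(i)}|\le CN_{j-1}^i$ on $[0,j]$, the $j$-th derivative of $\Xi(\gamma+th,P(t))$ is $O(N_{j-1}^j)$. Replacing $P(j)$ by $x^j$ produces the other two terms. In particular, (A.3) gives $N(\mathbf x_1)\le CN(\mathbf x)$.

For weights $b$, define
$$Y(\mathbf x,X)=\sum_jb_j\Psi(\gamma_j,x^j,X),\qquad f_h(\mathbf x)=\mathbb EY(\mathbf x,X)^2,\qquad V(h)=\lim_n\mathbb Ef_h(\mathbf x_n).$$

**Lemma 1.** *Let $S\subset K$ be closed and almost surely invariant under $F_X^\gamma$, with $\sup_{x\in S}\mathbb E|J_n(x)|^p\to0$. If $x^0\in S$, then $\sup_n\mathbb EN(\mathbf x_n)^p\le CN(\mathbf x)^p$. If also $b$ has order $r$ and $0<s<r\wedge p$, then*
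$$\Big|\sum_jb_j\varphi_\infty(\gamma_j)\Big|\le Ch^{r\wedge p},\qquad f_h(\mathbf x)\le CN(\mathbf x)^{2s}.$$

*Proof.* Given a small $\eta>0$, choose $n_0$ and then $\delta_0$ so that
$$\sup_{x\in S}\mathbb E(|J_{n_0}(x)|+C\delta_0)^p\le\eta,\tag{A.4}$$
where $C$ covers the Taylor remainders of $\Phi_{n_0}$ used below.

Let $d_n=|x_n^j-x_n^0|$. If $d_0\le\delta_0$, Taylor's formula gives $\mathbb Ed_{n_0}^p\le d_0^p/2+Ch^p$. If $d_0>\delta_0$, then (A.1) gives the same bound at a fixed time $n_1\ge n_0$, for small $h$. Put $\varrho=2^{-1/n_1}$. Induction on $n$, conditioning on the first block, yields
$$\mathbb Ed_n^p\le C'\Big(\varrho^nd_0^p+Ch^p\sum_{i<n}\varrho^i\Big).\tag{A.5}$$
Thus $\mathbb Ew(\mathbf x_n)^p\le CN(\mathbf x)^p$.

Now let $D_n=|\Delta^j\mathbf x_n|$. Applying (A.3) to $\Phi_{n_0}$ and using (A.4),
$$\mathbb ED_{n+n_0}^{p/j}\le\tfrac12\mathbb ED_n^{p/j}+C\,\mathbb EN_{j-1}(\mathbf x_n)^p+C\,\mathbb P(w(\mathbf x_n)>\delta_0).$$
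Induction on $j$ proves the first claim.

A weighted sum of order $r$ is a linear combination of $\Delta^r,\dots,\Delta^\ell$. By (A.3),
$$\Big|\sum_jb_j\mathbb E\varphi(x_n^j)\Big|\le C\,\mathbb EN(\mathbf x_n)^r\le CN(\mathbf x)^{r\wedge p}.$$
Starting from a constant configuration and letting $n\to\infty$ gives the bound for $\varphi_\infty$. Therefore $|\sum_jb_jH_{\gamma_j}(x^j)|\le C\sum_n\min(\rho^n,N^{r\wedge p})\le CN^s$. Applying this at $\mathbf x_1$ gives $|Y|\le CN^s$. ∎

*Proof of Theorem 1.* By (A.1), (A.2) and the martingale CLT, the finite-dimensional distributions converge. The limit $Z$ has the covariance of $\gamma\mapsto\Psi(\gamma,\theta_0^\circ(\gamma),X_1)$. In particular,
$$\operatorname{Var}\Big\{\sum_jb_jZ(\gamma_j)\Big\}=V(h).$$
Lemma 1 applies with $S=K$, uniformly in $\gamma$. For $r>p$, the $r$-th differences of $\varphi_\infty$ are $O(h^p)$. Those of $Z$ are $O(h^{p/2})$ in $\mathcal L^2$, and hence in every $\mathcal L^q$. The characterization of Besov spaces by differences, and their embedding in Hölder spaces, give (i) and (ii).

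If $p>1$, take $r=1$ and $s\in(1/2,1)$. The increments of the martingale term in (A.2) have second moment $O(h^{2s\wedge p})$, with exponent greater than one. Kolmogorov's criterion gives tightness. ∎

### A.2 Proof of Theorem 3

In Lemmas 2 and 3, Assumptions 1–3 hold and $\kappa<\infty$. Write $S=S_\gamma$, $\theta_k=\theta_k^\circ(\gamma)$ and
$$Lf(x,v)=\mathbb Ef(F_X^\gamma(x),A(x,X)v).$$
For $\operatorname{Re}z>0$, identify $\psi\in C(S\times\mathbb S^{d-1})$ with its homogeneous extension $|v|^z\psi(x,v/|v|)$. Then $L$ induces an operator $L_z$, analytic in $z$. By Assumption 3(i), $L_z$ maps the unit ball into a bounded set of Hölder functions, uniformly in $\operatorname{Im}z$. In particular, it is compact.

For real $p>0$, the spectral radius of $L_p$ is $e^{\Lambda(p)}$. It is positive because $\inf_{x,|v|=1}\mathbb E|A(x,X)v|^p>0$. By convexity, $\Lambda$ is negative on $(0,\kappa)$, zero at $\kappa$, and positive afterwards.

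**Lemma 2.** *For each $p>0$, $\mathbb E|J_n(x)v|^p\asymp e^{n\Lambda(p)}|v|^p$ uniformly in $n$, $x\in S$ and $v$. The pairs $(\theta_1,\dot\theta_1)$ and $(\theta_1,A_1\dot\theta_0)$ have densities, and $\mathbb E|\dot\theta_0|^p=\infty$ for $p>\kappa$.*

*Proof.* Let $\lambda=e^{\Lambda(p)}$ and $W_t=\sum_nt^{-n}L_p^n1$ for $t>\lambda$. Then $\|W_t\|_\infty\to\infty$ as $t\downarrow\lambda$. Otherwise the monotone limit would satisfy $1\le W_\lambda\le M$ and $L_pW_\lambda\le\lambda(1-1/M)W_\lambda$, which contradicts the value of the spectral radius.

Since $W_t=1+t^{-1}L_pW_t$, compactness gives a uniform limit point $W\ge0$ of $W_t/\|W_t\|_\infty$, with $\|W\|_\infty=1$ and $L_pW=\lambda W$. It is even in $v$ and satisfies $W(x,v+v')\le2^p\{W(x,v)+W(x,v')\}$. So its zeros form a linear subspace for each $x$.

Suppose that $W(x,v)=0$ with $v\ne0$. Then $W(F_X^\gamma(x),A(x,X)v)=0$ almost surely. This pair has a density and proper subspaces are null, so $W(F_X^\gamma(x),\cdot)\equiv0$ almost surely. By iteration, the closed set $\{y:W(y,\cdot)\equiv0\}$ almost surely contains every $\Phi_n^\gamma(x)$. It therefore has full $\pi_\gamma$-measure and equals $S$, a contradiction. Thus $W$ is bounded below on $S\times\mathbb S^{d-1}$, which proves the first claim.

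Given $(\theta_0,\dot\theta_0)$ with $\dot\theta_0\ne0$, both pairs have densities by Assumption 3(i). If $\dot\theta_0=0$, then $\dot\theta_1=-\nabla g(\theta_0,X_1)\ne0$ almost surely. By stationarity, $\dot\theta_0\ne0$ almost surely, and the second claim follows.

Finally, let $\dot\theta_0'$ be a conditionally independent copy of $\dot\theta_0$ given $\theta_0$, evolved with the same future data. The two copies differ almost surely, and $\dot\theta_n-\dot\theta_n'=J_n(\theta_0)(\dot\theta_0-\dot\theta_0')$. For $p>\kappa$, the $p$-th moment of this difference is unbounded in $n$. Both terms have the stationary law, so $\mathbb E|\dot\theta_0|^p=\infty$. ∎

For a function $R$ on $S\times\mathbb R^d$, put $\mathcal G(R)=\mathbb E[R(\theta_1,\dot\theta_1)-R(\theta_1,A_1\dot\theta_0)]$.

**Lemma 3.** *Let $f$ be continuous on $S\times\mathbb R^d$ and uniformly $\alpha$-Hölder in $v$, with $|f(x,v)|\le C\min(1,|v|^{\kappa+\delta})$ for some $\delta>0$. There is a continuous $R_f$, positively homogeneous of degree $\kappa$ in $v$, such that, uniformly in $x\in S$ as $v\to0$ and $h\downarrow0$,*
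$$\sum_{n\ge0}L^nf(x,v)=R_f(x,v)+O(|v|^{\kappa+\delta'}),\qquad\mathbb Ef(\theta_0,h\dot\theta_0)=h^\kappa\mathcal G(R_f)+O(h^{\kappa+\delta'}).$$
*The exponent $\delta'>0$ depends on $f$ only through $\alpha$ and $\delta$.*

*Proof.* **The resolvent.** The operator $I-L_z$ is invertible for $0<\operatorname{Re}z<\kappa$. By the analytic Fredholm theorem, its inverse is meromorphic on $\operatorname{Re}z>0$.

Lemma 2 gives $\|L_\kappa^n\|\le C$. Hölder's inequality between the exponents $\kappa/2$ and $\kappa$ then gives $\|L_p^n\|\le Ce^{-cn(\kappa-p)}$ for $\kappa/2\le p<\kappa$. Hence $\|(I-L_p)^{-1}\|\le C/(\kappa-p)$, and the pole at $\kappa$ is at most simple.

There is no pole at $\kappa+it$ for $t\ne0$. Indeed, given $F_X^\gamma(x)$ and the direction of $Av$, the length $|Av|$ has a density. So the conditional expectation of $|Av|^{\kappa+it}$ is strictly smaller in modulus than that of $|Av|^\kappa$. A nonzero solution of $L_{\kappa+it}\psi=\psi$ is then impossible at a maximum point of $|\psi|/W$, where $W$ is the eigenfunction from Lemma 2 with $p=\kappa$.

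Also, $\|L_z\|\to0$ as $|\operatorname{Im}z|\to\infty$, locally uniformly in $\operatorname{Re}z$. To see this, note that the densities in Assumption 3(i) have a common bounded support and form a compact subset of $L^1$. Approximate them by finitely many smooth functions, and integrate by parts in the radial variable.

Consequently, on a strip $|\operatorname{Re}z-\kappa|\le\delta_1$, the resolvent has no pole other than $\kappa$ and is bounded away from that point.

**Mellin transforms.** Interpolating the two hypotheses on $f$ gives a $\beta>0$ such that
$$|f(x,v)-f(x,v')|\le C\tau^\beta\min(|v|^{\kappa/2},|v|^{\kappa+\delta/2})\quad\text{if }|v-v'|\le\tau|v|,\ \tau\le2.\tag{A.6}$$
Decrease $\beta$ below the exponent in Assumption 3(i), and take $\delta_1<\min(\beta,\delta/2,\kappa/2)$. On the strip, define
$$\hat f_z(x,v)=\int_0^\infty f(x,sv)s^{-z-1}ds,\qquad G_z=(I-L_z)^{-1}\hat f_z,\qquad R_f=-\operatorname{Res}_{z=\kappa}G_z.$$
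By (A.6) and the identity $G_z=\hat f_z+L_zG_z$, the function $G_z$ is $\beta$-Hölder in the direction of $v$. For bounded $a$, it follows that
$$|G_z(x,v+a)-G_z(x,v)|\le C(|z|+|z-\kappa|^{-1})(1+|v|)^{\operatorname{Re}z-\beta}.$$
Now $\dot\theta_1-A_1\dot\theta_0$ is bounded and $\operatorname{Re}z-\beta<\kappa$. Hence $\mathcal G(G_z)$ is meromorphic on the strip, has residue $-\mathcal G(R_f)$ at $\kappa$, and grows at most like $|z|$.

Let $T(h)$ be either $\sum_nL^nf(x,hv)$ with $|v|=1$, or $\mathbb Ef(\theta_0,h\dot\theta_0)$. For $\operatorname{Re}z<\kappa$, the transform $\int_0^\infty T(h)h^{-z-1}dh$ equals $G_z(x,v)$ in the first case. In the second case, by stationarity, it equals
$$\mathbb E(G_z-LG_z)(\theta_0,\dot\theta_0)=\mathcal G(G_z).$$
Let $-R$ be its residue at $\kappa$.

**Inversion.** Set $T^\tau(h)=\int T(he^{\tau s})\chi(s)ds$, where $\chi$ is a smooth probability density supported in $[-1,1]$. This multiplies the transform by $\int e^{\tau zs}\chi(s)ds$, which decays rapidly in $\tau\operatorname{Im}z$. Mellin inversion, with the contour moved to $\operatorname{Re}z=\kappa+\delta_1$, gives
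$$T^\tau(h)=Rh^\kappa+O(\tau h^\kappa)+O(\tau^{-2}h^{\kappa+\delta_1}).$$
By (A.6), $|T(h)-T^\tau(h)|\le C\tau^\beta h^p$ for each $p\in[\kappa/2,\kappa)$. Take $\tau=h^{\delta_1/4}$ and $p$ close to $\kappa$. ∎

*Proof of Theorem 3.* (i) By (A.1),
$$\mathbb E|\theta_n^\circ(\gamma+h)-\Phi_n^{\gamma+h}(\theta_0^\circ(\gamma))|^{p_0}\le C\rho^n|h|^{p_0}.$$
The derivative of $\Phi_n^{\gamma+h}(\theta_0^\circ(\gamma))$ at $h=0$ is the sum of the first $n$ terms of (7). Letting $h\to0$ and then $n\to\infty$ gives differentiability in probability, by stationarity.

Suppose that $p>1$. By (A.5) and Kolmogorov's criterion, $\theta_k^\circ(\cdot)$ has a continuous version. We upgrade continuity by a localization argument like that of Wintenberger (2013). Let $\bar A_k(\gamma,\gamma')$ be the average of $A(\cdot,X_k)$ on the segment from $\theta_{k-1}^\circ(\gamma)$ to $\theta_{k-1}^\circ(\gamma')$. The difference quotient $q_k$ of $\theta_k^\circ$ between $\gamma$ and $\gamma'$ satisfies
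$$q_k=\bar A_kq_{k-1}-\nabla g(\theta_{k-1}^\circ(\gamma'),X_k).$$
By dominated convergence, each step size has a neighborhood $I$ such that, for some $n_0$,
$$\mathbb E\Big[\tfrac14\vee\sup_{I^2}|\bar A_{n_0}\cdots\bar A_1|\Big]<1.$$
The ergodic theorem, applied to the logarithms of these block bounds, gives a $c>0$ such that, almost surely and for every $\epsilon>0$,
$$\sup_{I^2}|\bar A_{-i}\cdots\bar A_{-j+1}|\le C_\epsilon e^{-c(j-i)+\epsilon j},\qquad0\le i\le j,\tag{A.7}$$
with $C_\epsilon$ random. Hence $q_{-i}$ is a uniformly convergent series of continuous functions on $I^2$. So $\theta_{-i}^\circ$ is $C^1$, with derivative (7) and norm $e^{o(i)}$.

Suppose that $\|\theta_{-i}^\circ\|_{C^l(I)}=e^{o(i)}$. By Leibniz's rule, the $l$-th derivatives of the terms of (7) obey a bound of the form (A.7), since differentiation splits each product into at most $l+1$ pieces. Thus $\|\theta_{-i}^\circ\|_{C^{l+1}(I)}=e^{o(i)}$. Induction and compactness of $\Gamma$ finish the proof.

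(ii) Choose a Lipschitz $f$ with $\mathbf 1\{|v|>1+\eta\}\le f(v)\le\mathbf 1\{|v|>1\}$. By Lemma 3, the upper and lower limits of $t^\kappa\mathbb P(|\dot\theta_0|>t)$ lie between $\mathcal G(R_f)$ and $(1+\eta)^\kappa\mathcal G(R_f)$. As $\eta$ is arbitrary, a finite limit exists. If it were zero, Lemma 3 would give a tail of order $t^{-\kappa-\delta'}$ or smaller, contrary to Lemma 2. ∎

### A.3 Proof of Theorem 2

We keep the notation of Sections A.1 and A.2. Lemma 1 applies for every $p<\kappa$. Constants may depend on $b$ and $\ell$, but exponents do not. This is used in Step 5.

**Step 1: Reduction to the derivative process.** Define
$$\mathcal U_h(\mathbf x)=\sum_{n\ge0}\{\mathbb Ef_h(\mathbf x_n)-V(h)\}.$$
By (A.1), it is bounded and Hölder in $(h,\mathbf x)$, and
$$V(h)=f_h(\mathbf x)+\mathbb E\,\mathcal U_h(\mathbf x_1)-\mathcal U_h(\mathbf x).\tag{A.8}$$
For $x\in S$, let $\iota(x,v)$ be the configuration $(x+jv)_{j\le\ell}$ with each entry projected onto $K$. The projection is inactive for small $v$, by Assumption 1. Let $\mathbf y$ be obtained from $\iota(x,v)$ by one step with observation $X$, and let
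$$\tilde{\mathbf y}=\iota\big(F_X^\gamma(x),\,A(x,X)v-h\nabla g(x,X)\big)$$
be its linearization. Put
$$\tilde f_h(x,v)=f_h(\iota(x,v))+\mathbb E[\mathcal U_h(\mathbf y)-\mathcal U_h(\tilde{\mathbf y})].$$
Evaluate (A.8) at $\iota(\theta_0,h\dot\theta_0)$ and take expectations. Here $\tilde{\mathbf y}=\iota(\theta_1,h\dot\theta_1)$ has the same law as $\iota(\theta_0,h\dot\theta_0)$. We obtain the exact identity
$$V(h)=\mathbb E\tilde f_h(\theta_0,h\dot\theta_0).\tag{A.9}$$

**Step 2: The linearization error.** Let $\epsilon=h+|v|$. We claim that, for some $\delta>0$,
$$|\tilde f_h(x,v)|\le C\min(1,\epsilon^{\kappa+\delta}).\tag{A.10}$$
Only small $\epsilon$ matters. Fix $s\in(\kappa/2,r\wedge\kappa)$. By Lemma 1, $f_h(\iota(x,v))\le C\epsilon^{2s}$. The configurations $\mathbf y$ and $\tilde{\mathbf y}$ have the same entry of index 0, which lies in $S$, and
$$N(\mathbf y)+N(\tilde{\mathbf y})\le C\epsilon,\qquad|\mathbf y-\tilde{\mathbf y}|\le C\epsilon^2.$$
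Evolve both with the same new data, and put $d_n=|y_n^j-\tilde y_n^j|$ for a given $j$. Let $\tau$ be the first multiple of $n_0$ at which either configuration has $w>\delta_0$.

By (A.4), $d_{kn_0\wedge\tau}^p$ is a supermartingale in $k$. Hence $\mathbb P(d_{n\wedge\tau}>\epsilon^{1/2})\le C\epsilon^{3p/2}$. Lemma 1 gives $\mathbb P(\tau<n)\le Cn\epsilon^p$. Using (A.1) after time $\tau$, we get
$$\mathbb P(d_n>\epsilon^{1/4})\le C\big(\epsilon^{3p/2}+n\epsilon^{p+p_0/4}\big).\tag{A.11}$$
Interpolating between $f_h\le CN^{2s}$ and the Hölder continuity of $f_h$ gives a $\beta>0$, independent of $p$, with
$$|f_h(\mathbf y_n)-f_h(\tilde{\mathbf y}_n)|\le C\{N(\mathbf y_n)+N(\tilde{\mathbf y}_n)\}^\kappa|\mathbf y_n-\tilde{\mathbf y}_n|^\beta.$$
Outside the events in (A.11), the expectation of this quantity is at most $C\epsilon^{p+\beta/4}$. Sum these bounds over $n\le C\log(1/\epsilon)$. By (A.1), the remaining terms of $\mathcal U_h(\mathbf y)-\mathcal U_h(\tilde{\mathbf y})$ total $O(\epsilon^{\kappa+1})$. Taking $p$ close to $\kappa$ proves (A.10).

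The function $\tilde f_h$ is continuous, and uniformly Hölder in $(h,v)$. Interpolation with (A.10) gives $|\tilde f_h-\tilde f_0|\le Ch^{\beta'}\min(1,\epsilon)^\kappa$ for some $\beta'>0$. Since $\mathbb E|\dot\theta_0|^p<\infty$ for all $p<\kappa$, identity (A.9) and Lemma 3 give, with a smaller $\delta$,
$$V(h)=Q(b)h^\kappa+O(h^{\kappa+\delta}),\qquad Q(b):=\mathcal G(R^b),\qquad R^b:=R_{\tilde f_0}.\tag{A.12}$$
We next show that this $Q$ has the form (4).

**Step 3: Translation invariance.** Let $u^b(x,v)=\mathcal U_0(\iota(x,v))$. Since $\sum_jb_j=0$, we have $V(0)=0$ and $u^b(x,0)=0$. By (A.8), $\tilde f_0=u^b-Lu^b$. Also $L^nu^b\to0$, because $u^b$ is bounded and Hölder and $J_n(x)\to0$ in probability. Lemma 3 therefore gives
$$u^b(x,v)=R^b(x,v)+O(|v|^{\kappa+\delta}),\qquad x\in S.$$
Let $b'=(0,b_0,\dots,b_\ell)$. At $h=0$ all entries follow the same recursion. So $u^{b'}(x,v)=u^b(x+v,v)$ whenever $x,x+v\in S$.

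By Lebesgue's density theorem on lines, for almost every $(x,v)\in S\times\mathbb R^d$ there are $t\downarrow0$ with $x+tv\in S$. Continuity of $R^b$ then gives $R^{b'}(x,v)=R^b(x,v)$. Both pairs in the definition of $\mathcal G$ have densities by Lemma 2. Hence $Q(b')=Q(b)$.

**Step 4: Identification of $Q$.** This is the spectral argument for intrinsic random functions (Matheron, 1973), except that continuity must first be proved.

Regard weights as finitely supported measures on the line. By rescaling $h$ and using Step 3, $Q$ extends to a nonnegative, translation-invariant quadratic form on weights of order $r$ supported in $\mathbb Q$. Dilation by a rational $a>0$ multiplies $Q$ by $a^\kappa$.

Let $\mathsf T_t$ denote translation by $t$, and let $\mathsf D_a$ be $(\mathsf T_a-1)^r$ applied to the unit mass at zero. The functions
$$\omega_k(t)=Q((\mathsf T_t-1)^k\mathsf D_1)^{1/2}$$
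are bounded. Since $(\mathsf T_t-1)^r\mathsf D_1=(\mathsf T_1-1)^r\mathsf D_t$, we have $\omega_r(t)\le C|t|^{\kappa/2}$. The operator $(\mathsf T_{2t}-1)^k-2^k(\mathsf T_t-1)^k$ is divisible by $(\mathsf T_t-1)^{k+1}$, so
$$\omega_k(t)\le2^{-k}\omega_k(2t)+C\omega_{k+1}(t).$$
Downward induction on $k$ gives $\omega_1(t)\to0$ as $t\to0$.

Thus the positive definite function $t\mapsto Q(\mathsf D_a,\mathsf T_t\mathsf D_a)$, defined by polarization, extends continuously to $\mathbb R$. Let $\nu_a$ be its symmetric Bochner measure. For integers $m\ge1$ and Borel sets $E$,
$$\nu_{ma}(d\xi)=\Big|\sum_{j<m}e^{ija\xi}\Big|^{2r}\nu_a(d\xi),\qquad\nu_a(E)=a^\kappa\nu_1(aE).$$
At the origin these give $4^r\nu_1\{0\}=2^\kappa\nu_1\{0\}$, so there is no atom there.

The first relation defines a single measure $\nu$ on $\mathbb R\setminus\{0\}$ with $\nu_a=|e^{ia\xi}-1|^{2r}\nu$. The second gives $\nu(aE)=a^{-\kappa}\nu(E)$. Hence $\nu(d\xi)=\sigma^2|\xi|^{-1-\kappa}d\xi$ for some $\sigma^2\ge0$. Every $b$ of order $r$ is a combination of translates of $\mathsf D_1$, so (4) and (5) follow.

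**Step 5: Positivity of $\sigma^2$.** Suppose that $\sigma=0$. Then $V(h)=O(h^{\kappa+\delta})$ for every $b$ of order $r$, with one $\delta$. Fix $p\in(\kappa,\kappa+\delta)$ and put $e_k=\theta_k^\circ(\gamma+h)-\theta_k^\circ(\gamma)$. Choose $t_1\in(0,t_0]$ so that one step maps points within distance $t_1$ to points within distance $t_0$.

By Lemma 2 and Taylor's formula, there are $m$ and an arbitrarily small $\delta_2>0$ such that
$$\mathbb E[|e_m|^p\mid X_k,\,k\le0]\ge2|e_0|^p-Ch^p\quad\text{on }\{|e_0|\le\delta_2\}.$$
Stationarity and boundedness give $\mathbb E|e_0|^p\le C\,\mathbb P(|e_0|>\delta_2)+Ch^p$. By Theorem 3(i), Lemma 2 and Fatou's lemma, $h^{-p}\mathbb E|e_0|^p\to\infty$. So $\mathbb P(|e_0|>\delta_2)\ge h^p$ for small $h$.

By (A.1), for a fixed large $m'$,
$$\tfrac12h^p\le\mathbb P(|e_0|>\delta_2\ge|e_{m'}|)=\mathbb P(|e_0|\le\delta_2<|e_{m'}|),$$
where the equality follows from stationarity. For small $\delta_2$ and $h$, the first upward crossing of $\delta_2$ lands below $t_1$. Therefore
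$$\mathbb P(\delta_2\le|e_0|\le t_1)\ge ch^p.\tag{A.13}$$

Next we show that $\Psi$ detects such a separation. For $0<|x-y|\le t_1$, let $x_k,y_k$ be the runs from $x,y$ with step size $\gamma$, and put
$$\mathcal O(x,y)=\sum_{k=0}^1\mathbb E\{\Psi(\gamma,x_k,X_{k+1})-\Psi(\gamma,y_k,X_{k+1})\}^2.$$
Let $\mathcal A$ be the countable set of values that $H_\gamma(x')-H_\gamma(y')$ takes on a set of positive Lebesgue measure in $K^2$.

Suppose that $\mathcal O(x,y)=0$. For $k=0,1$, the variable $\zeta_{k+1}=H_\gamma(x_{k+1})-H_\gamma(y_{k+1})$ is then constant given $(x_k,y_k)$. By Assumption 3(ii), it lies in $\mathcal A$ almost surely. The definition of $H_\gamma$ gives
$$\varphi(x_1)-\varphi(y_1)=\zeta_1-\mathbb E[\zeta_2\mid x_1,y_1]=\zeta_1-\zeta_2\in\mathcal A-\mathcal A.$$
This is impossible, because $(x_1,y_1)$ has a density and the level sets of $\varphi$ are null.

So the continuous function $\mathcal O$ is bounded away from zero on $\{\delta_2\le|x-y|\le t_1\}$. This persists when the second run uses step size $\gamma+h$ with $h$ small. Write $\Psi^j=\Psi(\gamma_j,\theta_0^\circ(\gamma_j),X_1)$. By (A.13), stationarity and boundedness of $\Psi$, there is an $\eta>0$ with
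$$\mathbb P(|\Psi^1-\Psi^0|\ge\eta)\ge ch^p.$$

There are $M$ and $\eta'>0$ such that every sequence bounded by $\sup|\Psi|$, whose first two terms differ by at least $\eta$, has an $r$-th difference of size at least $\eta'$ at some index $j\le M$. Otherwise a diagonal limit would give a bounded nonconstant polynomial sequence. Summing $V(h)$ over these $M+1$ translates of $\mathsf D_1$ gives at least $ch^p$. This contradicts $V(h)=O(h^{\kappa+\delta})$.

**Step 6: The joint limit.** Start from $\mathbf x=(\theta_0,\dots,\theta_0)$. By (A.2), $\sqrt n\sum_jb_jZ_n(\gamma_j)$ differs by $O(1)$ from a martingale with bounded increments and predictable variation $\sum_{k<n}f_h(\mathbf x_k)$.

By (A.8), this variation equals $nV(h)+M_n+O(1)$, where $M_n$ is the martingale with increments $\mathcal U_h(\mathbf x_{k+1})-\mathbb E[\mathcal U_h(\mathbf x_{k+1})\mid\mathbf x_k]$. Telescoping and boundedness of $\mathcal U_h$ give
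$$\mathbb EM_n^2=\sum_{k<n}\mathbb E\big[\mathcal U_h^2-(\mathcal U_h-f_h+V(h))^2\big](\mathbf x_k)+O(1)\le C\{nV(h)+1\}.$$
Since $nV(h)\to\infty$, the variation divided by $nV(h)$ tends to one in $\mathcal L^2$. The martingale CLT and (5) give (6) and the convergence of second moments. ∎

### A.4 Proofs of Theorem 4, Remark 1 and the examples

*Proof of Theorem 4.* Use orthogonal coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at the saddle. The time-one gradient flow has derivative $\operatorname{diag}(\lambda,B)$ there, with $\lambda>1>|B|$.

Fix $\lambda_1\in(1,\lambda)$ and a small box $|s|,|y|\le\eta$. Call a graph over $[-\eta,\eta]$ admissible if it lies in the box and has slope at most one. By the graph transform, any map sufficiently $C^1$-close to the flow on the box sends a subarc of each admissible graph onto an admissible graph. It expands the coordinate $s$ along that subarc by at least $\lambda_1$.

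Let $m=\lceil1/\gamma\rceil$. As $\gamma\to0$, the map $\Phi_m^\gamma$ converges in probability to the time-one flow in $C^1$ on the box. Pointwise convergence of the map and its Jacobian follows from a martingale bound and Gronwall's lemma. Their uniformly bounded derivatives make the convergence uniform.

Thus successive blocks of $m$ steps have the above property independently, with probability $q_\gamma\to1$. If the first $n$ blocks have it, a change of variables gives, for $p>1$,
$$\int_{-\eta}^\eta|J_{mn}(s,0)|^pds\ge2\eta\lambda_1^{n(p-1)}.$$
Hence $m\Lambda(p)\ge\log q_\gamma+(p-1)\log\lambda_1$, which is positive for small $\gamma$. ∎

*Proof of Remark 1.* Write $a=(x,v)$ and let $\Xi_a(X)$ be the pair in Assumption 3(i). The Gram determinant $\mathsf g_a$ of $D_X\Xi_a$ is analytic and not identically zero, so $\Xi_a(X)$ has a density. By compactness, its order of vanishing is uniformly bounded. The van der Corput sublevel estimate gives $\mathbb P(\mathsf g_a\le\epsilon)\le C\epsilon^c$.

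Let $\chi$ be a smooth cutoff that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For smooth $|f|\le1$, integration by parts in $X$ gives $|\partial_a\mathbb E[f(\Xi_a)\chi(\mathsf g_a/\epsilon)]|\le C\epsilon^{-2}$. So the total variation distance between nearby laws is at most $C(\epsilon^c+|a-a'|\epsilon^{-2})$. Optimizing in $\epsilon$ proves (i).

For (ii), replace $A(x,X)v$ by $\{F_X^\gamma(x+tv)-F_X^\gamma(x)\}/t$. Full rank at one point persists for small $t$, uniformly in $(x,v)$. By analyticity, the rank is then full almost everywhere. ∎

*The quadratic objective.* Take $K=[-5,5]$. The noise parts of $\nabla g$ and $\nabla^2g$ form an orthogonal image of $(U,U')$. This gives Assumption 3(i) and $e^{\Lambda(p)}=\mathbb E|1-\gamma+\gamma U|^p$. Assumption 3(ii) holds for $t_0<\pi$.

The ratio $|F_X^\gamma(x)-F_X^\gamma(y)|/|x-y|$ is distributed as $|a+U_t|$, where $a=1-\gamma$ and $U_t$ is semicircular with some radius $t\le4\gamma$. For $t\le a$, its mean logarithm is at most $\log a$. For $t\ge a$, it equals $\log(t/2)-1/2+a^2/t^2$, which first decreases and then increases in $t$.

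Let $\gamma_c\in(1/5,1)$ be the zero of this expression at $t=4\gamma$. For $\gamma<\gamma_c$ the mean logarithm is negative for all $t\le4\gamma$, so (3) holds with a small $p$. The root $\kappa$ is continuous in $\gamma$, tends to infinity at 0, and tends to zero at $\gamma_c$. For $1\le p<\kappa$, convexity in $t$ gives (3) with order $p$. Since $\mathbb EU^2=4$, the statements at $\gamma=2/5$ follow from Theorems 1 and 2.

*Logistic regression.* Take $K=\{|\theta|\le R/\mu+1\}$. At $z_1=0$, the $z_1$-derivative of $(\nabla g,\nabla^2g\,v)$ is $(-I_d/4,0)$. At $z_2=tv$, the $z_2$-derivative of the second component is $t(I_d+vv^\top)/8+O(t^2)$. So Remark 1 applies.

If $\gamma(\mu+R^2/4)\le2$, then $|A|\le1$ and $\kappa=\infty$. Otherwise choose $|z|<R$ with $\gamma(\mu+|z|^2/4)>2$. The origin lies in $S_\gamma$, since the batch $(0,0)$ is in the support of $X$. The batch $(z,-z)$ fixes the origin, with a Jacobian eigenvalue below $-1$.

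The update is a submersion in $z_1$ there. Hence, from any point of a small ball about the origin, there is probability at least $c$ of drawing a batch near $(z,-z)$ that keeps the iterate in the ball. The corresponding Jacobians preserve a cone around $z$ and expand it by a factor $\lambda_1>1$. Thus $\Lambda(p)\ge\log c+p\log\lambda_1$, which proves (8).

*The double well.* Take $K=[-2,2]$ and $\gamma$ small, so that the maps are increasing on $K$. Assumption 3 holds as in the quadratic example. Since $|G'|<1/2$ on $[-1,1]$, the noise can steer each endpoint of $K$ across the origin, and $[-1,1]\subset S_\gamma$.

For i.i.d. increasing maps, suppose that compositions of some fixed length send $K$ to each side of a point with positive probability. Then the laws started from any two points merge geometrically in Kolmogorov distance (Dubins and Freedman, 1966). The one-step density is bounded, so
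$$\sup_x\mathbb EJ_{n+1}(x)\le C\int_K\mathbb EJ_n(y)\,dy=C\,\mathbb E[\Phi_n^\gamma(2)-\Phi_n^\gamma(-2)]\le C\rho^n.$$
By continuity and submultiplicativity, this gives (3) with $p=1$, locally uniformly in $\gamma$. Thus $\kappa(\gamma)\ge1$, and Theorem 4 gives $\kappa(\gamma)\to1$. ∎
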